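# AN ORDER BARRIER FOR MONOTONE RUNGE–KUTTA DISCRETIZATIONS OF SCALAR ODEs UNDER A ONE-SIDED STEP SIZE RESTRICTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Habeck, Pfetsch and Ulbrich relax scalar ODE constraints in global optimization by second order one-step methods whose results are monotone, convex bounds on the solution. For a right-hand side with $-L\le\partial_yf\le B$, their step size $h$ is restricted through both $hL$ and $hB$. We determine the order that Runge–Kutta methods with constant coefficients can reach once the restriction on $hL$ is dropped. If a method is monotone in the initial value and the parameters for all scalar, possibly nonautonomous, equations with $hB\le r$, where $r>0$, then its order is at most four. For every $r>0$, order four is attained by a method that also preserves convexity. For $B=0$ there is no barrier: methods of every order preserve monotonicity and convexity at all step sizes. In this case we also obtain lower and upper bounds of every even order $p$, convex if $f$ is convex, provided that the $(p+1)$st derivative of the solution has a fixed sign and crude convex bounds on its slope are known. For horizontal gas pipes this gives convex bounds of arbitrary order, uniformly up to the speed of sound.

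## 1. Introduction

This paper studies the limits of a technique for relaxing constraints of the form

$$y(0)=y^0,\qquad \partial_sy(s)=f\big(s,x,y(s)\big),\quad s\in[0,S],\tag{1}$$

where $y(s)$ is a scalar and $x$ is a vector of parameters. Habeck, Pfetsch and Ulbrich [8] enclose $y(S)$ between the results of two one-step methods and use the enclosure in spatial branch-and-bound. They rely on three properties of the methods. A signed local error gives a bound after one step. Monotonicity carries this bound along the grid and allows bound propagation. Convexity in $(x,y^0)$ yields gradient cuts and concave envelopes.

The methods in [8] have order two and need small steps. If $-L\le\partial_yf\le B$, the condition for the trapezoidal rule is $h\max\{L,B\}<2$, see [8, Lemma 3.12]. In gas transport, $B$ is zero for horizontal pipes and small for rising ones, whereas $L$ tends to infinity as the flow approaches the speed of sound. It is $L$ that forces a bound on the Mach number in [8, Remark 4.5], and initial steps below 20 m in the GasLib-40 computations of that paper. Monotonicity and convexity of the exact solution do not depend on the size of $L$.

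We therefore ask how accurate a Runge–Kutta method can be if its step size restriction does not involve $L$. The table gives the answer for scalar equations whose right-hand side may depend on $s$.

| Monotonicity and convexity are required whenever | Attainable order | Reference |
|---|---|---|
| $h\max\{L,B\}$ is sufficiently small | every order | Remark 2.2 |
| $hB\le r$, for a given $r>0$ | four, and no higher | Theorems 3.3 and 4.4 |
| $B=0$, with $h$ arbitrary | every order | Theorem 4.3 |

The first row is elementary, and the other two are our main results. Section 2 contains the definitions. The barrier is proved in Section 3. It follows from monotonicity alone and, for methods with distinct nodes, from convexity alone. Section 4 constructs the matching methods. Section 5 adds a signed error for $B=0$, under a sign condition on one derivative of the solution and a bound on its slope. Section 6 applies this to horizontal gas pipes. Throughout, implicit equations are assumed to be solved exactly.

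### 1.1. Literature Review

Convex dependence of exact solutions on their initial values is treated by Keller-Ressel, Mayerhofer and Smirnov [14]. Scott and Barton [18] obtain convex relaxations from auxiliary ODEs, which must themselves be solved. The closest work on discrete solutions that are both convex and rigorous bounds is [8].

For *systems*, unconditional positivity or contractivity in arbitrary norms limits Runge–Kutta methods to order one, see Bolley and Crouzeix [1] and Spijker [19]. The corresponding step size thresholds are studied by Kraaijevanger [16] and Horváth [12], and monotone systems by Kloeden and Schropp [15]. Gottlieb et al. [6] recently proved that the strong stability preserving coefficient of an $m$-stage method of order at least two is at most $2m$. These barriers do not decide the scalar case, in which the internal stages need not be monotone.

Several of our tools are classical. The reductions in Lemma 3.2 are those of Hundsdorfer and Spijker [13] and Dahlquist and Jeltsch [3]. Positive weights and order five imply stage order two, a fact that underlies the barriers of Hairer [9] and Kraaijevanger [16]. Their barriers of four concern diagonally implicit and explicit methods, respectively, while ours holds for fully implicit methods. Writing the stages in terms of the unknown result, as in (6), is the idea of mono-implicit methods [2]. Gaining one order per level is familiar from deferred correction [4]. To our knowledge, the barrier and the shape preserving constructions of Sections 4 and 5 are new.

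## 2. Shape Preserving Methods

One step of a Runge–Kutta method with constant real coefficients $(A,b,c)$ and $m$ stages reads

$$Y_i=y+h\sum_{j=1}^m a_{ij}f(s+c_jh,x,Y_j),\qquad \Phi(x,y)=y+h\sum_{j=1}^m b_jf(s+c_jh,x,Y_j).\tag{2}$$

We write $\mathbf 1$ for the vector of ones and take powers of $c$ componentwise. The relation $c=A\mathbf 1$ is not assumed. A method has order at least $p$ if its local error is $O(h^{p+1})$ for every smooth system of ODEs. The barrier will use this only for scalar equations.

Right-hand sides are continuous and defined for all $(s,x,y)$. The condition $h\,\partial_yf\le r$ means that $y\mapsto hf(s,x,y)-ry$ is nonincreasing. We call $f$ convex if it is convex in $(x,y)$ for every $s$.

**Definition 2.1.** *Let $r\ge0$. A method is* $r$-monotone *if the following holds for all $s$, all $h>0$ and all scalar $f$ with $h\,\partial_yf\le r$. The stage equations have a unique solution for every $(x,y)$, and $\Phi$ is nondecreasing in $y$ and in every component of $x$ in which $f$ is nondecreasing. The method is* $r$-shape preserving *if, in addition, $\Phi$ is convex whenever such an $f$ is convex.*

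Both properties persist when $r$ is decreased and under convex combinations of methods. Monotonicity and convexity together pass to compositions of steps. In particular, $N$ steps of size $h/N$ of an $r$-shape preserving method form an $Nr$-shape preserving method.

For $d\in\mathbb R^m$ and $D=\operatorname{diag}(d)$, define

$$w(d)^\top=b^\top(I-DA)^{-1}=b^\top+b^\top DA+O(\|d\|^2).\tag{3}$$

**Remark 2.2.** Let $f$ be smooth, let $f_i$ indicate evaluation at stage $i$, and put $d_i=h\,\partial_yf_i$. Differentiating (2) gives

$$\partial_y\Phi=1+w(d)^\top d,\qquad \partial_x\Phi=h\sum_iw_i(d)\,\partial_xf_i,\qquad \nabla^2\Phi=h\sum_iw_i(d)\,J_i^\top\nabla^2f_i\,J_i,$$

where $J_i$ is the Jacobian of $(x,y)\mapsto(x,Y_i)$. Hence every method with $b>0$ preserves monotonicity and convexity if $h\sup|\partial_yf|$ is small enough. This includes the Gauss methods, so a two-sided restriction imposes no order barrier.

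**Example 2.3.** For $f=-Ly$, the trapezoidal rule multiplies $y$ by $(2-hL)/(2+hL)$, so it is not $0$-monotone. The two-stage Lobatto IIIC method, which also has order two, can be written as

$$2y=\Phi+G_0\big(x,G_1(x,\Phi)\big),\qquad G_t(x,z)=z-hf(s+th,x,z).$$

If $h\,\partial_yf\le1$, then $G_t$ is nondecreasing in $z$. It is nonincreasing in the components of $x$ in which $f$ is nondecreasing, and concave if $f$ is convex. Thus this method is $1$-shape preserving.

## 3. The Order Barrier

We first show that no monotone method is exact on all linear problems with a quadratic solution. We then show that, for $r>0$, order five would force such exactness.

**Lemma 3.1.** *For every $0$-monotone method there are $\gamma\in(0,1)$ and $M>0$ with the following property. Let $u(s)=\gamma-(s-1)^2$, which solves*

$$\partial_sy=u'(s)-M(s-1)^2\big(y-u(s)\big),\qquad y(0)=u(0).\tag{4}$$

*Then one step of size $1$ returns a value $\Phi\le0$, although $u(1)=\gamma$.*

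*Proof.* Choose $\gamma\in(0,1)$ such that $u(c_i)<0$ for all $c_i\ne1$. Write the right-hand side of (4) as $-a(s)y+g(s)$, where $a(s)=M(s-1)^2$ and $g=u'+au$. Since $g(1)=0$, a large $M$ gives $g(c_i)\le0$ for all $i$.

Choose a smooth $\tilde g\le0$ that agrees with $g$ at the nodes, and put $f(s,x,y)=-a(s)y-x\tilde g(s)$. This function is nondecreasing in $x$ and nonincreasing in $y$. The step for (4) returns $\Phi(-1,u(0))$. As $u(0)<0$, monotonicity gives $\Phi(-1,u(0))\le\Phi(0,0)=0$. ∎

The assumption $r>0$ enters through the next lemma.

**Lemma 3.2.** *Let a method of order at least one be $r$-monotone with $r>0$. Then there is a method with strictly positive weights that gives the same result*

1. *for every smooth problem and all sufficiently small $h$, and*
2. *for every $h>0$, if $f$ is affine and nonincreasing in $y$.*

*Proof.* Take $s=0$, $y=0$ and $h=1$. Fix $0<\varrho<r$ with $\varrho\|A\|_\infty<1$.

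*Merging stages.* Call $k\in\mathbb R^m$ admissible if, with $Y=Ak$, every pair $i,j$ with $c_i=c_j$ satisfies

$$k_i=k_j\qquad\text{or}\qquad|k_i-k_j|<\varrho\,|Y_i-Y_j|.\tag{5}$$

The zero vector is admissible. Choose an admissible $k$ that maximizes the number of distinct points $(c_i,Y_i)$, and group the stages with equal points into classes. By (5), $k$ is constant on classes. For stages with equal nodes in different classes, the strict inequality in (5) holds.

Let $v$ be constant on classes. For small $t$, the vector $k+tv$ is admissible and distinct points remain distinct. By maximality no class splits, so $Av$ is constant on classes.

Consequently, for every class $J$, the sum $\sum_{j\in J}a_{ij}$ depends only on the class of $i$. These sums and the weights $\sum_{j\in J}b_j$ define a method with one stage per class. Every solution of its stage equations extends to a solution of the original ones with the same result. We now use $(A,b,c)$, $k$ and $Y$ for the merged method. Its points $(c_i,Y_i)$ are distinct, and $\|A\|_\infty$ has not increased.

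*Signs of the weights.* Let $\|d\|_\infty<\varrho$. By (5), there is a smooth $f_0(s,y)$ with $|\partial_yf_0|\le\varrho$ that equals $k_j+d_j(y-Y_j)$ near $(c_j,Y_j)$ for every $j$. To obtain it, smooth a piecewise linear function of $y$ for each node, and join these functions by cutoffs in $s$ with disjoint supports.

Fix $i$. Let $\chi\ge0$ be smooth and compactly supported, equal to $1$ near $(c_i,Y_i)$ and to $0$ near the other points. For small $\tau>0$, the function

$$f=f_0+\tau\tanh(x)\,\chi$$

satisfies $\partial_yf\le r$ and is nondecreasing in $x$. For small $|x|$, the stage equations are solved by the stage slopes $k+\tau\tanh(x)(I-DA)^{-1}e_i$. Therefore

$$\Phi(x,0)-\Phi(0,0)=\tau\tanh(x)\,w_i(d),$$

and monotonicity yields $w(d)\ge0$ on a full neighborhood of $d=0$.

In particular, $b\ge0$. If $b_i=0$, then $w_i$ has a local minimum at $0$, and (3) gives $b_ja_{ji}=0$ for all $j$. Thus the stages with positive weight do not depend on those with weight zero, and we delete the latter.

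*Equality of the results.* Assertion 1 follows from the local uniqueness of the stages for small $h$. In the setting of assertion 2, the original stage equations form a nonsingular linear system. Its matrix leaves the space of vectors that are constant on classes invariant, so the merged system is nonsingular. That system is block triangular, so the final system is nonsingular too. All three give the same result. ∎

**Theorem 3.3.** *For $r>0$, every $r$-monotone Runge–Kutta method has order at most four.*

*Proof.* Suppose that the order is at least five, and pass to the method with $b>0$ from Lemma 3.2. For $l\in\{1,2\}$, apply it to

$$\partial_sy=s^{l-1}+(y-s^l/l)^2,\qquad y(0)=0,$$

whose solution is $s^l/l$. Put $\delta=Ac^{l-1}-c^l/l$. The stage errors $E_i=Y_i-(c_ih)^l/l$ satisfy

$$E_i=h^l\delta_i+h\sum_ja_{ij}E_j^2=h^l\delta_i+O(h^{2l+1}).$$

It follows that

$$\Phi-h^l/l=h^l\big(b^\top c^{l-1}-1/l\big)+h^{2l+1}\sum_ib_i\delta_i^2+O(h^{3l+2}).$$

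Since $2l+1\le5$, both displayed coefficients vanish. As $b>0$, we obtain

$$A\mathbf 1=c,\qquad Ac=c^2/2,\qquad b^\top\mathbf 1=1,\qquad b^\top c=1/2.$$

Now take problem (4) for the original method. Because $u$ is quadratic, these identities show that $Y_i=u(c_i)$ solves the stage equations of the reduced method, with result $u(1)>0$. By Lemma 3.2, the original method returns the same value. This contradicts Lemma 3.1. ∎

If the nodes are distinct, giving up monotonicity does not help.

**Corollary 3.4.** *Let $r>0$ and consider a Runge–Kutta method with pairwise distinct nodes. Suppose that, for every smooth convex $f$ and any two consecutive steps with $h_i\,\partial_yf\le r$, the stage equations are uniquely solvable and the results after one and after two steps are convex in $(x,y^0)$. Then the order is at most four.*

*Proof.* Suppose that the order is at least five. It suffices to recover the conclusions of the two lemmas.

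Let $f=d(s)y+x^2\chi(s)$, where $d(c_j)=d_j$, $\sup|d(s)|$ is small, $\chi\ge0$, and $\chi$ equals $1$ at $c_i$ and $0$ at the other nodes. The step from $0$ to $1$ gives $\Phi(x,0)=x^2w_i(d)$. Hence $w\ge0$ near $0$, and the conclusion of Lemma 3.2 follows without merging.

Take $u$, $a$ and $\tilde g$ as in the proof of Lemma 3.1. For $\partial_sy=-ay+\xi\tilde g$, the step from $0$ to $1$ returns $Ky+G\xi$ with constants $K$ and $G$. The choice $\xi=-x^2$ gives a convex $f$, so $G\le0$.

Since $b\ge0$ and $b^\top(\mathbf 1-c)=1/2$, some $i$ has $b_i>0$ and $c_i\ne1$. Insert a preceding step from $-\tau$ to $0$. For small $\tau>0$, its node $(c_i-1)\tau$ differs from all other nodes of the two steps. Let $\chi\ge0$ equal $1$ at this node and $0$ at the others. For $f=-ay+x^2\chi$ and initial value $0$, the two steps return $K\tau\big(b_i+O(\tau)\big)x^2$. Hence $K\ge0$, and the step for (4) returns $Ku(0)+G\le0$. ∎

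## 4. Existence of Shape Preserving Methods

All our constructions use one operation. A previously computed value enters the argument of $f$ with a negative coefficient. If $f$ decreases in $y$, its net effect is increasing, however steep $f$ is. For a vector $\beta>0$, write $|\beta|$ for the sum of its entries.

**Lemma 4.1.** *Let $V_1,\dots,V_n$ be the results of $r$-shape preserving Runge–Kutta methods. Let $\beta_j>0$, $c_j\in\mathbb R$, $\lambda\ge0$ and $0\le\varepsilon\le1/n$ satisfy*

$$r(1+\lambda)|\beta|<1,\qquad r\lambda\beta_j\le\varepsilon\quad(j=1,\dots,n).$$

*Then the scalar equation*

$$U=y+\varepsilon\sum_{j=1}^n(V_j-y)+h\sum_{j=1}^n\beta_j\,f\big(s+c_jh,\,x,\,U+\lambda(U-V_j)\big)\tag{6}$$

*defines an $r$-shape preserving Runge–Kutta method with result $U$.*

*Proof.* As stages, take those of the $V_j$ together with the $n$ values $U+\lambda(U-V_j)$. Each of these, and $U$ itself, equals $y$ plus $h$ times a fixed linear combination of stage slopes. So the method has the form (2).

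Let $R(U,V,x,y)$ be the right-hand side of (6) minus $U$, and let $h\,\partial_yf\le r$. Then $R$ is continuous, and its difference quotients in $U$ are at most $r(1+\lambda)|\beta|-1<0$. Hence (6) has a unique solution, and

$$U(x,y)\le t\quad\Longleftrightarrow\quad R\big(t,V(x,y),x,y\big)\le0.\tag{7}$$

The difference quotients of $R$ in $V_j$ are at least $\varepsilon-r\lambda\beta_j\ge0$, and those in $y$ equal $1-n\varepsilon\ge0$. Moreover, $R$ inherits monotonicity in $x$ from $f$. With (7), this proves monotonicity of $U$.

If $f$ is convex, then $R$ is jointly convex. It is nondecreasing in the convex functions $V_j$, so $R(t,V(x,y),x,y)$ is convex in $(t,x,y)$. By (7), the epigraph of $U$ is convex. ∎

### 4.1. Imitating a Method with Positive Weights

In the rest of this section, the nodes of every method are defined as the row sums of its coefficient matrix. It therefore suffices to check orders on autonomous systems.

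Fix $p\ge2$ and an $n$-stage method $(A,b)$ with $b>0$ and rows $a_1^\top,\dots,a_n^\top$. For $\lambda>0$, put

$$t_l=(1+1/\lambda)^l-1,\qquad \alpha_l=\frac{(1+1/\lambda)\,t_l}{t_{l+1}}\in[0,1),\qquad \beta^{l,i}=b+t_l(b-a_i),$$

where $0\le l\le p-1$ and $1\le i\le n$. We take $\lambda$ so large that all $\beta^{l,i}$ are positive. From $\lambda\alpha_lt_{l+1}=(1+\lambda)t_l$ and $\lambda(1-\alpha_l)t_{l+1}=1$ we get

$$(1+\lambda)\beta^{l,i}-\lambda\big(\alpha_l\beta^{l+1,i}+(1-\alpha_l)\beta^{l+1,j}\big)=a_j.\tag{8}$$

Let $U^{p-1,i}$ be the result of an implicit Euler step of size $|\beta^{p-1,i}|h$. For $l=p-2,\dots,0$, define $U^{l,i}$ by (6) with

$$\beta=\beta^{l,i},\qquad V_j=\alpha_lU^{l+1,i}+(1-\alpha_l)U^{l+1,j}.$$

As $t_0=\alpha_0=0$, the value $U^{0,i}$ does not depend on $i$. We denote the method with this result by $\mathcal E(A,b,\lambda,\varepsilon)$. Counting shared stages once, it has $(p-2)n^2+2n$ stages.

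The implicit Euler step of size $|\beta|h$ is $r$-shape preserving if $r|\beta|<1$. By Lemma 4.1, $\mathcal E$ is therefore $0$-shape preserving for $\varepsilon=0$. For $0<\varepsilon\le1/n$, it is $r$-shape preserving for some $r>0$.

**Lemma 4.2.** *On every smooth system, the results of $\mathcal E(A,b,\lambda,0)$ and $(A,b)$ differ by $O(h^{p+1})$. The nodes of $\mathcal E(A,b,\lambda,0)$ are those of $(A,b)$ and the numbers $|\beta^{p-1,i}|$.*

*Proof.* Let $Y_j$ and $k_j=f(Y_j)$ be the stages and slopes of $(A,b)$. Put $\hat U^{l,i}=y+h\sum_j\beta_j^{l,i}k_j$. We show by downward induction that

$$\Delta^{l,i}:=U^{l,i}-\hat U^{l,i}=O(h^{p-l+1}).$$

For $l=p-1$, both terms equal $y+h|\beta^{l,i}|f(y)+O(h^2)$. For smaller $l$, identity (8) and the induction hypothesis give

$$U^{l,i}+\lambda(U^{l,i}-V_j)=Y_j+(1+\lambda)\Delta^{l,i}+O(h^{p-l}).$$

Inserting this into (6) yields $\|\Delta^{l,i}\|\le O(h)\|\Delta^{l,i}\|+O(h^{p-l+1})$, which completes the induction. The case $l=0$ is the first assertion. The second follows by summing the entries in (8). ∎

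To keep all nodes in $(0,1]$, we finish with a short implicit Euler step. Suppose that $0<\theta<1$ and that a method satisfies

$$U=y(s+h)-\theta h\,y'(s+h)+O(h^{p+1})\tag{9}$$

on all smooth systems. Then the method

$$\Phi=U+\theta hf(s+h,x,\Phi)\tag{10}$$

has order at least $p$. The weights of $U$ sum to $1-\theta$, so the new stage has row sum $1$. Equation (10) is the case $n=\varepsilon=1$, $\lambda=0$ of (6).

### 4.2. Every Order for $r=0$

**Theorem 4.3.** *For every $p\ge1$ there is a $0$-shape preserving Runge–Kutta method of order at least $p$ with at most $p^3$ stages and with nodes $c=A\mathbf 1$ in $(0,1]$.*

*Proof.* For $p=1$, take the implicit Euler method. Otherwise, let $(A,b^G,c)$ be the $p$-stage Gauss method, and let $\ell_j$ be the Lagrange polynomials of its nodes. Choose $\theta\in(0,1)$ so small that $b_j=b_j^G-\theta\ell_j(1)>0$ for all $j$. Then

$$\sum_jb_j\pi(c_j)=\int_0^1\pi(t)\,dt-\theta\pi(1)$$

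for all polynomials $\pi$ of degree below $p$. The Gauss method has stage order $p$ [11, Section IV.5], so its slopes equal $y'(s+c_jh)+O(h^{p+1})$. Hence $(A,b)$ satisfies (9), and by Lemma 4.2 so does $\mathcal E(A,b,\lambda,0)$.

As $\lambda\to\infty$, we have $|\beta^{p-1,i}|\to1-\theta$, so all nodes lie in $(0,1)$ for large $\lambda$. Appending (10) gives the required method, with $(p-2)p^2+2p+1\le p^3$ stages. ∎

In this method, the stages of the levels $l\ge1$ have weight zero but influence the result. The proof of Lemma 3.2 rules this out for $r>0$. For $r=0$ it does not, since $w(d)\ge0$ is then needed only for $d\le0$.

### 4.3. Order Four for $r>0$

A positive $\varepsilon$ gives the lower levels positive weights, but it disturbs the order conditions. Up to order four, they can be restored by changing the imitated method.

**Theorem 4.4.** *For every $r>0$ there is an $r$-shape preserving Runge–Kutta method of order four with nodes $c=A\mathbf 1$ in $(0,1]$. For sufficiently small $r$, 41 stages suffice.*

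*Proof.* With $c=A\mathbf 1$ and $C=\operatorname{diag}(c)$, let

$$\Psi(A,b)=\big(b^\top\mathbf 1,\ b^\top c,\ b^\top c^2,\ b^\top c^3,\ b^\top Ac,\ b^\top CAc,\ b^\top Ac^2,\ b^\top A^2c\big).$$

These are the elementary weights of orders $1,2,3,4,3,4,4,4$. Two methods agree up to $O(h^5)$ on all smooth systems exactly if their values of $\Psi$ agree, and the exact solution corresponds to

$$\psi(0)=\big(1,\tfrac12,\tfrac13,\tfrac14,\tfrac16,\tfrac18,\tfrac1{12},\tfrac1{24}\big),$$

see [10, Section II.2]. Let $\psi(\theta)$ arise from $\psi(0)$ by multiplying each entry of order $q$ by $1-q\theta$. Since $hy'(s+h)=h\frac{d}{dh}y(s+h)$, condition (9) with $p=4$ is equivalent to $\Psi=\psi(\theta)$.

*A regular point of $\Psi$.* Let $(A^G,b,c)$ be the four-stage Gauss method. It satisfies $A^Gc^{q-1}=c^q/q$ for $q\le4$ and $(A^G)^\top b=b-Cb$, see [11, Section IV.5]. Choose $z\ne0$ orthogonal to $\mathbf 1$, $c$ and $c^2$, and put $A_*=A^G+e_1z^\top$. Then $A_*c^{q-1}=c^q/q$ for $q\le3$, and hence $\Psi(A_*,b)=\psi(0)$.

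We claim that the derivative of $\Psi$ at $(A_*,b)$ is surjective. For any $u,v\in\mathbb R^4$ there is a matrix $H$ with $H\mathbf 1=0$, $Hc=u$ and $Hc^2=v$. The derivative in the direction $(H,0)$ is

$$\big(0,\,0,\,0,\,0,\ b^\top u,\ b^\top Cu,\ b^\top v,\ b^\top A_*u+\tfrac12b^\top v\big).$$

The last four entries can be prescribed freely if $b$, $Cb$ and $A_*^\top b=b-Cb+b_1z$ are linearly independent. The first two vectors are independent. If $z=\xi b+\eta Cb$, then

$$0=z^\top(\xi\mathbf 1+\eta c)=\sum_ib_i(\xi+\eta c_i)^2,$$

which would force $z=0$. So all three are independent. Variations of $b$ act on the first four entries through a nonsingular Vandermonde matrix. This proves the claim.

*Restoring the order conditions.* For small $\theta>0$, the implicit function theorem gives $(A_\theta,b_\theta)$ near $(A_*,b)$ with $\Psi(A_\theta,b_\theta)=\psi(\theta)$. Its weights are positive, its nodes lie in $(0,1)$, and the derivative of $\Psi$ is still surjective there. Fix such a $\theta$. With $p=n=4$, fix $\lambda$ so large that all $\beta^{l,i}$ are positive and all nodes of $\mathcal E(A_\theta,b_\theta,\lambda,0)$ lie in $(0,1)$.

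Let $\tilde\Psi(A,b,\varepsilon)$ be the vector of the eight elementary weights of $\mathcal E(A,b,\lambda,\varepsilon)$. It is polynomial in $(A,b,\varepsilon)$. By Lemma 4.2, $\tilde\Psi(A,b,0)=\Psi(A,b)$ near $(A_\theta,b_\theta)$. The implicit function theorem therefore gives a small $\varepsilon>0$ and a nearby $(A,b)$ with

$$\tilde\Psi(A,b,\varepsilon)=\psi(\theta).$$

By continuity, the $\beta^{l,i}$ remain positive and the nodes remain in $(0,1)$.

Appending (10) to this method yields a method with $2\cdot16+8+1=41$ stages and order at least four. By Lemma 4.1, it is $r_0$-shape preserving for some $r_0>0$. For general $r$, compose $N\ge r/r_0$ steps of size $h/N$. By Theorem 3.3, the order is exactly four. ∎

**Remark 4.5.** Constant coefficients are essential for the barrier. If $\partial_yf\le B$ with known $B$, then $e^{-Bs}y$ solves an equation whose right-hand side is nonincreasing in the state, and which retains convexity and monotonicity in $x$. Applying Theorem 4.3 to this equation gives monotone, convexity preserving methods of Lawson type [17] of every order. Their coefficients depend on $hB$.

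## 5. Bounding Schemes of Arbitrary Order

The second order bounds in [8] require the third derivative of the solution to have a fixed sign. We now obtain bounds of even order $p$ from the sign of $y^{(p+1)}$, for $\partial_yf\le0$ and at all step sizes.

Let $\rho\ge1$ be a step function on $[0,1]$, and write $|\rho|=\int_0^1\rho$. We use the Gauss rule with $p/2$ nodes and the Lobatto rule with $p/2+1$ nodes for the weight function $\rho$. Both have nodes $c_j\in[0,1]$ and weights $\beta_j>0$ with sum $|\rho|$. For $g\in C^p[0,1]$ there is $\xi\in[0,1]$ such that

$$\int_0^1\rho g-\sum_j\beta_jg(c_j)=\frac{g^{(p)}(\xi)}{p!}\int_0^1\rho\,\omega,\tag{11}$$

see [5, Section 1.4]. Here $\omega$ is the monic polynomial with double zeros at the interior nodes and simple zeros at the boundary nodes. On $[0,1]$ we have $0\le\omega\le1$ for the Gauss rule and $-1\le\omega\le0$ for the Lobatto rule.

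Choose one of the two families and a function $\mu(x)$. For the nodes $c_j$ belonging to $\rho$, put $\rho_j=2\rho-1_{[0,c_j]}\ge1$. Define recursively

$$W_0^\rho=y+h|\rho|\,\mu(x),\qquad W_l^\rho=y+h\sum_j\beta_j\,f\big(s+c_jh,\,x,\,2W_l^\rho-W_{l-1}^{\rho_j}\big).\tag{12}$$

The result of the step is $\Phi=W_p^\rho$ for $\rho\equiv1$. Computing it requires a number of scalar equations that depends only on $p$.

**Theorem 5.1.** *Let $p\ge2$ be even, let $f$ be nonincreasing in $y$, and let $h>0$ be arbitrary.*

1. *The map $\Phi$ is well defined, and it is nondecreasing and $1$-Lipschitz in $y$. It is convex if $f$ and $\mu$ are convex. It is nondecreasing in every component of $x$ in which $f$ and $\mu$ are.*

2. *Let $y(\cdot)\in C^{p+1}[s,s+h]$ solve the ODE, with $y^{(p+1)}\ge0$. If $\mu(x)\le y'$ on this interval, the Gauss rules give $\Phi(x,y(s))\le y(s+h)$. If $\mu(x)\ge y'$, the Lobatto rules give $\Phi(x,y(s))\ge y(s+h)$. For $y^{(p+1)}\le0$, the same holds with the two families exchanged.*

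3. *If $f$ is $L$-Lipschitz in $y$, then every solution in $C^{p+1}[s,s+h]$ satisfies*
$$|y(s+h)-\Phi(x,y(s))|\le C_p\,h^{p+1}\big(\|y^{(p+1)}\|_\infty+L^p\|y'-\mu(x)\|_\infty\big),$$
*where $C_p$ depends only on $p$.*

*Proof.* The recursion in (12) is (6) with $r=\varepsilon=0$ and $\lambda=1$. The argument based on (7) uses only monotonicity and convexity of the $V_j$, so it gives assertion 1 apart from the Lipschitz bound. For that bound, increase $y$ by $\delta>0$ and assume inductively that each $W_{l-1}^{\rho_j}$ increases by at most $\delta$. At $t=W_l^\rho+\delta$ no argument of $f$ has decreased, so $R\le0$. By (7), $W_l^\rho$ increases by at most $\delta$.

For the other assertions, put $g(t)=y'(s+th)$ and

$$I^\rho=y(s)+h\int_0^1\rho g,\qquad e_l^\rho=I^\rho-W_l^\rho,\qquad \tau^\rho=h\Big(\int_0^1\rho g-\sum_j\beta_jg(c_j)\Big).$$

The definition of $\rho_j$ gives $2I^\rho-I^{\rho_j}=y(s+c_jh)$. Thus the $j$th state argument in (12) equals $y(s+c_jh)-(2e_l^\rho-e_{l-1}^{\rho_j})$. Since $f$ is nonincreasing, its value there is

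$$g(c_j)+d_j\big(2e_l^\rho-e_{l-1}^{\rho_j}\big)$$

for some $d_j\ge0$, and $d_j\le L$ in the Lipschitz case. Substituting into (12) gives

$$\Big(1+2h\sum_j\beta_jd_j\Big)e_l^\rho=\tau^\rho+h\sum_j\beta_jd_j\,e_{l-1}^{\rho_j},\qquad e_0^\rho=h\int_0^1\rho\,\big(g-\mu(x)\big).\tag{13}$$

In each case of assertion 2, all $\tau^\rho$ and all $e_0^\rho$ have the same sign, by (11). By (13), every $e_l^\rho$ has this sign. Since $I^\rho=y(s+h)$ for $\rho\equiv1$, assertion 2 follows.

All weight functions that occur are bounded by $2^p$. Hence (11) and (13) imply

$$|e_l^\rho|\le\frac{2^p}{p!}\,h^{p+1}\|y^{(p+1)}\|_\infty+\min\{1,2^phL\}\max_j|e_{l-1}^{\rho_j}|$$

and $|e_0^\rho|\le2^ph\|y'-\mu(x)\|_\infty$. Iterating $p$ times proves assertion 3. ∎

On a grid, the error after step $i$ decomposes as

$$y(s_{i+1})-y_{i+1}=\big[y(s_{i+1})-\Phi(x,y(s_i))\big]+\big[\Phi(x,y(s_i))-\Phi(x,y_i)\big].$$

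By assertion 1, the bounds of assertion 2 therefore propagate along every grid, and the global error is at most the sum of the local errors. The functions $f$ and $\mu$ may change from step to step.

**Remark 5.2.** For $\mu=0$, scheme (12) is a $0$-monotone Runge–Kutta method. Lemma 3.1 explains why $\mu$ and $L$ appear in the theorem. The solution of (4) is increasing and concave on $[0,1]$, and its third derivative vanishes. So no $0$-monotone Runge–Kutta method gives upper bounds for all problems with $\partial_yf\le0$ and such solutions. Moreover, rescaling (4) to the solution $h^2u(s/h)$, whose second derivative is $-2$, gives a local error of at least $\gamma h^2$. So no such method has local error $o(h^2)$ uniformly in $L$.

## 6. Application – Stationary Gas Transport

Consider the horizontal pipe of [8, Section 4], traversed against the flow. Let $y$ be the pressure. Let $x\ge0$ be the mass flow multiplied by the speed of sound and divided by the cross-sectional area, so that $x/y$ is the Mach number. With $\kappa>0$ denoting the friction coefficient divided by twice the diameter, the Euler equation becomes

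$$\partial_sy=\kappa x\,\varphi(y/x),\qquad\varphi(z)=\frac12\Big(\frac1{z-1}+\frac1{z+1}\Big).\tag{14}$$

Let $\zeta$ be the increasing solution of $\zeta'=\kappa\varphi(\zeta)$ on $(0,\infty)$ with $\zeta(0)=1$. For $0<x\le y^0$, the pressure is $y(s)=x\zeta(s+\sigma)$ with some $\sigma\ge0$. For $x=0$ it is constant. Thus $F(x,y^0)=y(S)$ is defined on the cone $0\le x\le y^0$, which includes sonic outflow.

Equation (14) can also be integrated with the Lambert function [7]. We use it to show that bounding schemes can dispense with a Mach number bound below one.

**Corollary 6.1.** *For every even $p\ge2$ and every $N\ge1$, one affine step followed by $N-1$ steps of the form (12) yields convex, componentwise nondecreasing functions $F^\ell$ and $F^u$ with*

$$F^\ell\le F\le F^u,\qquad F^u-F^\ell\le C_p\,x\sqrt{\kappa S}\;N^{-p}\qquad\text{for all }0\le x\le y^0.$$

*Proof.* Below, $C_p$ denotes constants that depend only on $p$. Since $\frac12\le(z-1)\varphi(z)\le1$ for $z>1$, the derivative of $(\zeta-1)^2$ lies in $[\kappa,2\kappa]$. Hence

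$$\sqrt{\kappa s}\le\zeta(s)-1\le\sqrt{2\kappa s}.$$

We have $\zeta^{(j)}=(-1)^{j-1}\kappa^jg_j(\zeta)$, where $g_1=\varphi$ and $g_{j+1}=-g_j'\varphi$. By induction, $g_j$ is a homogeneous polynomial of degree $2j-1$ in $1/(z-1)$ and $1/(z+1)$ with nonnegative coefficients. So $\zeta$ is concave, and every solution starting in the cone satisfies

$$0\le y'(s)\le x\sqrt{\kappa/s},\qquad 0\le y^{(p+1)}(s)\le C_p\,x\sqrt\kappa\;s^{-p-1/2}.\tag{15}$$

Use the grid $s_i=S(i/N)^{2p+2}$. On the first interval, take the affine bounds

$$y^0\le y(s_1)\le y^0+x\sqrt{2\kappa s_1},$$

which hold because $\zeta$ is increasing and concave. Their gap is $x\sqrt{2\kappa S}\,N^{-p-1}$.

For $i\ge1$, extend the right-hand side to the whole plane by

$$f_i(x,y)=\kappa\sup_{z\ge1+\sqrt{\kappa s_i}}\big[x\varphi(z)+\varphi'(z)(y-zx)\big].$$

In this range of $z$, the coefficient $\varphi(z)-z\varphi'(z)$ is nonnegative and bounded, and $-1/(\kappa s_i)\le\varphi'(z)\le0$. Therefore $f_i$ is finite, convex, nondecreasing in $x$, and nonincreasing in $y$ with Lipschitz constant $1/s_i$. Since $\varphi$ is convex, $f_i$ agrees with the right-hand side of (14) along every exact solution for $s\ge s_i$. This includes $x=0$, as $f_i(0,y)=0$ for $y\ge0$.

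On $[s_i,s_{i+1}]$, apply (12) to $f_i$. Use the Gauss rules with $\mu=0$ for $F^\ell$, and the Lobatto rules with $\mu=x\sqrt{\kappa/s_i}$ for $F^u$. By (15) and Theorem 5.1, the results are convex, nondecreasing bounds. With $h_i=s_{i+1}-s_i$ we have $h_i/s_i\le C_p/i$, so each local error is at most

$$C_p\,x\sqrt{\kappa s_i}\,(h_i/s_i)^{p+1}\le C_p\,x\sqrt{\kappa S}\,N^{-p-1}.$$

Summing over the $N$ steps completes the proof. ∎

In particular, $F^\ell$ and $F^u$ satisfy Assumption 2 of [8], that is, they enclose $F$ and converge uniformly, on every polytope in the cone.

## 7. Outlook

For scalar equations, we have determined the highest order of Runge–Kutta methods that preserve monotonicity and convexity under the restriction $h\,\partial_yf\le r$. It is four for $r>0$ and unbounded for $r=0$.

Our constructions are not optimized, and we make no claim about their efficiency in a solver. The coefficients in Theorem 4.4 come from the implicit function theorem, and a fourth order tableau with few stages would be useful in practice. We also do not know whether Corollary 3.4 remains true for methods with repeated nodes.
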